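# Sharp limits for the detection of ergodicity breaking in Gaussian anomalous diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Didier obtained fixed-lag error margins for the Magdziarz–Weron mixing statistic, which estimates the dynamical functional $E(n)$. We determine how small the mean square of $E(n)$ over all lags can be certified to be from one path of length $N$. Any confidence bound is allowed, provided it is valid for all centered stationary Gaussian sequences. The data are assumed to come from such a sequence with correlations $O(k^{\alpha-2})$ and a spectral density that is continuous off the origin and at least $c|\lambda|^{1-\alpha}$. For $\alpha\le 3/2$, the best bound is asymptotically the finite-time version of the mean square, with constant exactly one. For $\alpha>3/2$, its median at confidence $1-\beta\ge 3/4$ is larger by a factor of order $\beta^{-4}$. The same results hold for the ergodicity breaking parameter. The sharp lower bound comes from non-ergodic processes whose first $N$ observations have exactly the law of the data.

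## 1 Introduction

Let $Y=\{Y(k)\}_{k\in\mathbb Z}$ be a centered stationary Gaussian sequence with autocorrelation $\rho$, viewed as the increments of a particle's position. When $Y$ has unit variance, its *dynamical functional* is
$$E(n)=\mathbb E e^{i(Y(n)-Y(0))}-|\mathbb E e^{iY(0)}|^2=e^{-1}\big(e^{\rho(n)}-1\big).$$
The sequence is mixing exactly when $E(n)\to0$. Magdziarz and Weron [16] proposed to check this with a sample version $\widehat E_N(n)$.

Zhang and Didier [23] studied $\widehat E_N(n)$ at a fixed lag, for models with diffusion exponent $\alpha$. They found fluctuations of order $N^{-1/2}$ for $\alpha<3/2$, and of order $N^{\alpha-2}$, up to a slowly varying factor, for $\alpha>3/2$. They derived a single-path test and suggested combining several lags to increase its power.

We ask how far this program can be taken if *any* function of $Y(1),\dots,Y(N)$ may be used. No finite path gives a nontrivial bound on $\limsup_n|E(n)|$ (Remark 3.1), so we average over lags. Set
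$$\mathrm D_N=\frac1N\sum_{|k|<N}\Big(1-\frac{|k|}N\Big)E(k)^2,\qquad \mathrm D_\infty=\lim_{n\to\infty}\frac1n\sum_{k=0}^{n-1}E(k)^2 .$$
The limit $\mathrm D_\infty$ vanishes exactly when $Y$ is ergodic. So does the limit $\mathrm{EB}_\infty$ of the *ergodicity breaking parameter* [7, 11], which at unit lag and unit variance is
$$\mathrm{EB}_N=\operatorname{Var}\Big(\frac1N\sum_{t=1}^NY(t)^2\Big).$$

We consider upper confidence bounds for $\mathrm D_\infty$ that hold with probability $1-\beta$ for *every* centered stationary Gaussian sequence. Table 1 shows how small such a bound can be on data from a fractional model (Definition 2.2), such as fractional Gaussian noise. The rates in [23] turn out to be the limits for every procedure, and for $\alpha\le3/2$ we obtain the exact constant.

| parameter range | order of $\sqrt{\mathrm D_N}$ | best bound on $\mathrm D_\infty$ | detection threshold |
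|---|---|---|---|
| $0<\alpha<3/2$ | $N^{-1/2}$ | $(1+o(1))\,\mathrm D_N$ | sharp |
| $\alpha=3/2$ | $(N^{-1}\log N)^{1/2}$ | $(1+o(1))\,\mathrm D_N$ | sharp |
| $3/2<\alpha<2$ | $N^{\alpha-2}$ | median $\asymp\beta^{-4}\,\mathrm D_N$ | not sharp |

*Table 1: Summary of Theorem 3.1 and Corollary 3.1, for fixed $\beta\le1/4$. The same table holds for $\mathrm{EB}$.*

For $\alpha\le3/2$ and large $N$, this has a simple meaning. Suppose a Gaussian process has an *infinite-time* ergodicity breaking parameter that exceeds the model's *finite-time* parameter by a fixed percentage. Then one path tells it apart from the model. At any fixed percentage below that value, some process cannot be told apart at all.

Earlier work on ergodicity detection proposes particular statistics and evaluates them on particular models [12, 14, 15, 16]. Deng and Barkai [7] computed the order of the ergodicity breaking parameter of fractional Brownian motion, and Ślęzak [22] described time averages of non-ergodic Gaussian processes. To our knowledge, neither a lower bound over all procedures nor an optimal constant was known. Our one-sided formulation follows Donoho [8]. The classical ingredients of the proofs are credited where they appear.

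Section 2 fixes the framework. Section 3 states the results and their consequences for testing, and Section 4 lists open problems. Quoted theorems are in Appendix A, and all proofs are in Appendix B.

## 2 Background

Let $\mathcal G$ be the class of all real, centered, stationary Gaussian sequences of positive variance. For $Y\in\mathcal G$, write $\rho(k)=\int e^{ik\lambda}\mu(d\lambda)$, where $\mu$ is a symmetric probability measure on $\mathbb T=\mathbb R/2\pi\mathbb Z$. Densities and convolutions of functions are taken with respect to $d\sigma=d\lambda/2\pi$. The Fejér kernel is $\mathcal K_N(\lambda)=N^{-1}|\sum_{t=1}^Ne^{it\lambda}|^2$.

Let $\Gamma_N=(\rho(s-t))_{s,t=1}^N$. We write $F_N$ for its Frobenius norm and $\Lambda_N$ for its operator norm.

### 2.1 Measures of ergodicity breaking

We treat $\mathrm D$ and $\mathrm{EB}$ together. Throughout, fix a function
$$\psi(x)=\sum_{j\ge2}c_jx^j,\qquad c_j\ge0,\quad c_2>0,\quad \sum_j jc_j<\infty,$$
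and define
$$\Psi_N=\Psi_N(Y)=\frac1{N^2}\sum_{s,t=1}^N\psi(\rho(s-t)).$$

**Example 2.1.** The choice $\psi(x)=e^{-2}(e^x-1)^2$ gives $\mathrm D_N$, and $\psi(x)=2x^2$ gives $\mathrm{EB}_N$. Both refer to $Y$ rescaled to unit variance.

We have $\Psi_N=\sum_jc_j\int N^{-1}\mathcal K_N\,d\mu^{*j}$. The function $N^{-1}\mathcal K_N$ takes values in $[0,1]$, equals $1$ at the origin, and tends to $0$ elsewhere. Hence
$$\Psi_N\ \ge\ \Psi_\infty:=\lim_{n\to\infty}\Psi_n=\sum_jc_j\,\mu^{*j}(\{0\})\ \ge\ c_2\sum_\lambda\mu(\{\lambda\})^2. \tag{2.1}$$
Keeping only the term $j=2$, or using $|\psi(x)|\le\psi(1)x^2$ on $[-1,1]$, gives
$$c_2F_N^2/N^2\le\Psi_N\le\psi(1)F_N^2/N^2. \tag{2.2}$$
Since $F_N^2/N^2\to\sum_\lambda\mu(\{\lambda\})^2$, we have $\Psi_\infty=0$ exactly when $\mu$ has no atoms. This is equivalent to ergodicity [17].

### 2.2 Confidence bounds

**Definition 2.1.** A statistic $U=U(Y(1),\dots,Y(N))$ is a *$\beta$-bound* if $\mathbb P(U\ge\Psi_\infty(Y))\ge1-\beta$ for every $Y\in\mathcal G$.

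Validity is thus required with unknown variance and with no condition on the correlations.

### 2.3 Gaussian sequences with fractional memory

We measure the size of a bound on the following models.

**Definition 2.2.** A sequence $Y\in\mathcal G$ of unit variance is *fractional with exponent* $\alpha\in(0,2)$ if

- (A1) $\rho(k)=O(k^{\alpha-2})$ as $k\to\infty$;
- (A2) $\mu$ has a density $f$ that is continuous on $\mathbb T\setminus\{0\}$, and for some $c>0$, $f(\lambda)\ge c|\lambda|^{1-\alpha}$ for $0<|\lambda|\le\pi$.

Condition (A1) is the decay condition on $Y$ used in [23]. It implies mixing.

**Example 2.2.** Fractional Gaussian noise (fGn) and the sampled stationary fractional Ornstein–Uhlenbeck process, with Hurst parameter $\alpha/2$ and unit variance, satisfy (A1); see [5, 19]. Their spectral densities are constant multiples of
$$(1-\cos\lambda)\sum_{j\in\mathbb Z}|\lambda+2\pi j|^{-1-\alpha}\qquad\text{and}\qquad\sum_{j\in\mathbb Z}\frac{|\lambda+2\pi j|^{1-\alpha}}{a^2+(\lambda+2\pi j)^2},\quad a>0.$$
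Both are continuous off the origin, and the terms $j=0$ give the lower bound in (A2).

## 3 Main results

### 3.1 The optimal confidence bound

**Theorem 3.1.** *Let $Y$ be fractional with exponent $\alpha$.*

*(i) Suppose $0<\alpha\le3/2$.*

- *(i.1) There are numbers $\delta_N\to0$ such that, for every $\beta$, every $\beta$-bound $U$ satisfies*
$$\mathbb P\big(U\ge(1-\delta_N)\Psi_N\big)\ge1-\beta.$$
- *(i.2) There are numbers $\beta_N\to0$ and $\beta_N$-bounds $\widehat U_N$, both depending only on $\psi$, such that $\widehat U_N/\Psi_N\to1$ in probability.*

*(ii) Suppose $3/2<\alpha<2$. There are $c,C>0$ such that the following hold for each $\beta\in(0,1/4]$ and all $N\ge N_0(\beta)$.*

- *(ii.1) Every $\beta$-bound $U$ satisfies $\mathbb P(U\ge c\beta^{-4}\Psi_N)\ge1/2$.*
- *(ii.2) Some $\beta$-bound $U'_N$, depending only on $\psi$ and $\beta$, satisfies $\mathbb P(U'_N\le C\beta^{-4}\Psi_N)\ge3/4$.*

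The theorem rests on three propositions. The first constructs the examples behind (i.1). If a process agrees in law with $Y$ on $N$ observations, then by (2.1) its value of $\Psi_\infty$ is at most $\Psi_N(Y)$. For $\alpha\le3/2$, this is asymptotically attained.

**Proposition 3.1.** *Let $Y$ be fractional with exponent $\alpha$. For all large $N$ there is a non-ergodic $\widetilde Y_N\in\mathcal G$ whose first $N$ observations have the same joint law as those of $Y$, and such that*
$$\lim_{N\to\infty}\frac{\Psi_\infty(\widetilde Y_N)}{\Psi_N(Y)}=1\quad(\alpha\le3/2),\qquad\liminf_{N\to\infty}\frac{\Psi_\infty(\widetilde Y_N)}{\Psi_N(Y)}>0\quad(\alpha>3/2).$$

It is classical that finitely many covariances can be matched by a discrete spectrum [13, 20]; see [9] for a related expansion of fractional Brownian motion. What matters here is the size of the atoms. The usual circulant embedding [6] has period about $2N$ and already loses a factor of two for white noise.

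For $\alpha<3/2$ we therefore periodize only a moving-average component of $Y$, with period $N+o(N)$. For $\alpha\ge3/2$ we use Szegő quadrature. The pointwise asymptotics of its weights are known [18], but at $\alpha=3/2$ we need an estimate that reaches frequencies close to $1/N$. Lemma B.2 provides it.

**Remark 3.1.** For every fractional $Y$, Szegő quadrature gives a finite sum of harmonics with the same law on $N$ observations. Its correlations are almost periodic, so $\limsup_nE(n)=E(0)$. Consequently, a confidence bound for $\limsup_n|E(n)|$ that is valid on $\mathcal G$ is at least the trivial value $E(0)$ with probability $1-\beta$ or more.

We now describe the bound in (i.2). For an integer $1\le B\le N/4$, put $M=N-2B$ and
$$S_b=\sum_{t=1}^MY(t)Y(t+b),\qquad T=\frac1B\sum_{b=B+1}^{2B}S_b^2,\qquad J_N=\max_\lambda\frac1N\Big|\sum_{t=1}^NY(t)e^{it\lambda}\Big|^2. \tag{3.1}$$
These are a portmanteau statistic and the largest periodogram ordinate, both standard in time series analysis [3]. Bartlett's formula suggests that $\operatorname{Var}S_b\approx F_M^2$ at large lags, so different lags can stand in for the missing ensemble of paths. We show that $T$ can seriously underestimate $F_M^2$ only if $\Gamma_N$ has a large eigenvalue, and that $J_N$ then detects this eigenvalue.

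Let $\widehat\gamma(k)=N^{-1}\sum_{t=1}^{N-|k|}Y(t)Y(t+|k|)$ and $\widehat\rho(k)=\widehat\gamma(k)/\widehat\gamma(0)\in[-1,1]$. Put $\chi(x)=\psi(1)x^2-\psi(x)$, which is identically zero in the case of $\mathrm{EB}$. For small $\varepsilon>0$, take $B=\lfloor\varepsilon^5N\rfloor$ and define
$$U^{(1)}=\frac1{M^2}\Big[\frac{(1+\varepsilon)\psi(1)T}{\widehat\gamma(0)^2}-\sum_{|k|\le B}(M-|k|)\chi(\widehat\rho(k))\Big],\qquad U^{(2)}=\frac{\psi(1)J_N^2}{\varepsilon^{26}N^2\,\widehat\gamma(0)^2}. \tag{3.2}$$

**Proposition 3.2.** *Let $\widehat U_N=\max\{U^{(1)},U^{(2)}\}$.*

- *(i) There are $\varepsilon_0,C>0$, depending only on $\psi$, such that $\widehat U_N$ is a $C\varepsilon$-bound whenever $\varepsilon\le\varepsilon_0$ and $N\ge\varepsilon^{-5}$.*
- *(ii) If $\varepsilon=1/\log\log N$ and $Y$ is fractional with $\alpha\le3/2$, then $\widehat U_N/\Psi_N\to1$ in probability.*

These tuning constants are chosen for the proof and are not meant for realistic sample sizes. If the exact constant is given up, no fractional structure is needed.

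**Proposition 3.3.** *For each $\beta\in(0,1)$ there are $\beta$-bounds $U'_N$, $N\ge4$, such that for every ergodic $Y\in\mathcal G$ and every $x>0$,*
$$\limsup_{N\to\infty}\mathbb P\big(U'_N\ge x\beta^{-4}\Psi_N\big)\le C/x.$$
*The constant $C$ depends only on $\psi$.*

**Remark 3.2.** The statistics $\widehat E_N(n)$ cannot give such bounds by themselves, even if all lags are used. They are unchanged when a constant is added to the path. So they have the same joint law under $Y$ and under $Y+a\xi$, where $\xi$ is an independent standard normal variable. But $\Psi_\infty(Y+a\xi)$ tends to the maximal value $\psi(1)$ as $a\to\infty$.

### 3.2 Discussion: consequences for physical modeling

Consider testing a fractional model $Y$ against all Gaussian alternatives with a prescribed amount of ergodicity breaking. For $K>0$, let
$$R_N(K)=\inf\Big\{\mathbb P_Y(\text{reject})+\sup_{Y'\in\mathcal G:\ \Psi_\infty(Y')\ge K\Psi_N(Y)}\mathbb P_{Y'}(\text{accept})\Big\},$$
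where the infimum runs over all tests based on $N$ observations. Ignoring the data gives the value $1$.

**Corollary 3.1.** *Let $Y$ be fractional with exponent $\alpha$.*

- *(i) Suppose $\alpha\le3/2$. If $K<1$, then $R_N(K)=1$ for all large $N$. If $K>1$, then $R_N(K)\to0$.*
- *(ii) Suppose $\alpha>3/2$. There are $c,C>0$ such that, for all $K\ge1$,*
$$cK^{-1/4}\le\liminf_NR_N(K)\le\limsup_NR_N(K)\le CK^{-1/5}.$$

The transition at $\alpha=3/2$, found in [23] for one statistic, is therefore a feature of the detection problem itself. Above it, a single random drift can produce ergodicity breaking of order $\Psi_N$. That drift may happen to be small on the observed path, so no fixed $K$ allows both errors to vanish.

For $\alpha<3/2$, the theorem also gives the required sample size. Certifying $\sqrt{\mathrm D_\infty}\le\delta$ takes
$$N\sim\delta^{-2}\sum_{k\in\mathbb Z}E(k)^2,\qquad\delta\to0,$$
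observations. For Brownian increments this is $(1-e^{-1})^2\delta^{-2}\approx0.40\,\delta^{-2}$. For fGn with $\alpha=3/2$ we have $\rho(k)\sim\frac38k^{-1/2}$, so the detection threshold for $\mathrm{EB}_\infty$ is $\frac9{16}N^{-1}\log N$.

## 4 Conclusion and open problems

For fractional Gaussian models with $\alpha\le3/2$, the finite-time quantities $\mathrm D_N$ and $\mathrm{EB}_N$ are the exact asymptotic limits of what one path can certify within $\mathcal G$. For $\alpha>3/2$ they give the right order, and confidence $1-\beta$ costs a factor of order $\beta^{-4}$. The following problems remain:

- (i) finding the width of the critical window around $K=1$ in Corollary 3.1(i);
- (ii) finding the limit of $R_N(K)$, if it exists, for fGn with $\alpha>3/2$;
- (iii) determining the optimal constant when the spectrum has gaps, so that (A2) fails;
- (iv) obtaining analogous limits for non-Gaussian infinitely divisible processes.

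## Appendix A. Quadrature and Gaussian inequalities

Part (a) of the first theorem is [21, Theorems 4.1 and 4.3]. Part (b) is the Szegő quadrature formula [13].

**Theorem A.1.** *Let $\mu$ be a symmetric probability measure on $\mathbb T$ with infinite support. Let $\varphi$ be its orthonormal polynomial of degree $N-1$ in $z=e^{i\lambda}$, which has real coefficients, and let $\varphi^*(z)=z^{N-1}\varphi(1/z)$.*

- *(a) The polynomial $\varphi^*$ has no zeros in the closed unit disc, and $\int|\varphi^*(e^{i\lambda})|^{-2}d\sigma=1$.*
- *(b) The polynomial $\Pi(z)=\varphi^*(z)-z\varphi(z)$ has $N$ simple zeros $e^{i\lambda_1},\dots,e^{i\lambda_N}$ on the unit circle. There are $p_j>0$ with $\sum_jp_je^{ik\lambda_j}=\int e^{ik\lambda}d\mu$ for all $|k|<N$.*

The set of nodes is symmetric, and the weights solve a nonsingular Vandermonde system. Hence $\sum_jp_j\delta_{\lambda_j}$ is symmetric, and it is the spectral measure of an element of $\mathcal G$. Since $\Pi(1)=0$, the origin is a node.

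**Theorem A.2.** *Let $X$ be a centered Gaussian vector whose covariance has operator norm $\Lambda$, and let $p$ be a real polynomial.*

- *(a) (Poincaré inequality [2].) $\operatorname{Var}p(X)\le\Lambda\,\mathbb E|\nabla p(X)|^2$.*
- *(b) (Carbery–Wright [4].) If $\deg p\le4$ and $\mathbb E|p(X)|>0$, then $\mathbb P(|p(X)|\le x\,\mathbb E|p(X)|)\le Cx^{1/4}$ for all $x>0$, with an absolute constant $C$.*

## Appendix B. Proofs

The statistics in Propositions 3.2 and 3.3 are scale invariant, so we take $\mathbb EY(0)^2=1$. We abbreviate $\Gamma=\Gamma_N$, $F=F_N$ and $\Lambda=\Lambda_N$. In statements about all of $\mathcal G$, constants depend only on $\psi$. In statements about a fractional model, they may also depend on that model.

We use three elementary bounds on the Fejér kernel:
$$\mathcal K_N\le\min\{N,\pi^2/(N\lambda^2)\}\ \text{ on }[-\pi,\pi],\qquad \mathcal K_N\ge N/2\ \text{ on }[-1/N,1/N],\qquad\mathcal K_{2N}\le2\mathcal K_N.$$
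The de la Vallée Poussin kernel $\mathcal V_N=2\mathcal K_{2N}-\mathcal K_N$ thus satisfies $|\mathcal V_N|\le3\mathcal K_N$. Its Fourier coefficients equal $1$ for $|k|\le N$. Also,
$$F_N^2=\sum_{|k|<N}(N-|k|)\rho(k)^2=N\iint\mathcal K_N(\lambda-\theta)\,\mu(d\lambda)\mu(d\theta). \tag{B.1}$$
It follows that $F_N$ increases with $N$ and that $F_{2M}\le2F_M$. Since $\operatorname{tr}\Gamma=N$, we obtain
$$\Lambda\le F,\qquad F^2\le N\Lambda,\qquad F_M\le F\le2F_M\quad(N/2\le M\le N). \tag{B.2}$$
Finally, for $x,y\in[-1,1]$, the power series of $\psi$ gives
$$0\le\chi(x)\le2\psi(1)x^2,\qquad|\psi(x)-\psi(y)|+|\chi(x)-\chi(y)|\le C|x-y|(|x|+|y|). \tag{B.3}$$

**Lemma B.1.** *Let $Y$ be fractional with exponent $\alpha$, and put $Q(n)=\sum_{|k|\le n}\rho(k)^2$.*

- *(a) The order of $F^2$ is $N$, $N\log N$ or $N^{2\alpha-2}$, according as $\alpha<3/2$, $\alpha=3/2$ or $\alpha>3/2$.*
- *(b) If $\alpha\le3/2$, then $Q(n)\sim Q(N)$ uniformly for $N/\log^4N\le n\le N$. Moreover, $F^2\sim NQ(N)$ and $\Lambda\le CF/\sqrt{\log N}$.*
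- *(c) If $\alpha>3/2$, there is $c_*>0$ such that every complex polynomial $a$ of degree less than $N$ satisfies $\int|a(e^{i\lambda})|^2d\mu\ge c_*N^{\alpha-2}|a(1)|^2$.*

Part (c) reflects the known order of the variance of the best linear unbiased estimator of the mean [1].

*Proof.* (a) The upper bounds follow from (A1), and $F^2\ge N$ always holds. If $\alpha=3/2$, then (B.1) and (A2) give
$$F^2\ge cN^2\int_{1/N}^1\int_{\lambda-1/N}^{\lambda}(\lambda\theta)^{-1/2}\,d\theta\,d\lambda\ge cN\log N.$$
If $\alpha>3/2$, they give $F^2\ge\frac12N^2\mu([0,1/N])^2\ge cN^{2\alpha-2}$.

(b) For $\alpha<3/2$, $Q$ has a finite positive limit. For $\alpha=3/2$, we have $Q(N)-Q(n)\le C\log(N/n)$, while $Q(N)\ge F^2/N\ge c\log N$. This proves the first claim. The second follows from $(N-n)Q(n)\le F^2\le NQ(N)$ with $n=\lfloor N/\log N\rfloor$. The third follows from (a), (A1) and $\Lambda\le\sum_{|k|<N}|\rho(k)|$.

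(c) We have $a(1)=\int a(e^{i\lambda})\mathcal V_N(\lambda)\,d\sigma$. Apply the Cauchy–Schwarz inequality together with
$$\int\frac{\mathcal V_N^2}f\,d\sigma\le C\int_0^\pi\min\{N^2,N^{-2}\lambda^{-4}\}\lambda^{\alpha-1}d\lambda\le CN^{2-\alpha}.\qquad\square$$

The next proof uses the classical idea of controlling the zeros of a polynomial through its logarithmic modulus [10]. Let $P_r$ be the Poisson kernel and $P[\,\cdot\,]$ the Poisson integral.

**Lemma B.2.** *Suppose $d\mu=f\,d\sigma$ with $\log f\in L^1$, and put $w(r)=\sup_{|z|\le r}P[\log^-f](z)$. For $0<r<1$, the weights in Theorem A.1 satisfy*
$$\sum_{j=1}^Np_j^2\ge\frac1{N+\Delta(r)}\sum_{|k|<N}r^{2|k|}\rho(k)^2,\qquad\Delta(r)=\frac4{1-r}\Big[3\log\frac4{1-r}+w\Big(\frac{1+r}2\Big)\Big].$$

*Proof.* Put $\ell(z)=\log\frac2{1-|z|}$. The function $\log|\varphi^*|^2$ is harmonic on the closed disc, and the Poisson kernel at $z$ is at most $e^{\ell(z)}$. Both $|\varphi^*|^2f$ and $|\varphi^*|^{-2}$ have integral $1$. Jensen's inequality therefore gives
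$$\log|\varphi^*(z)|^2=P[\log(|\varphi^*|^2f)](z)-P[\log f](z)\le\ell(z)+w(|z|),\qquad-\log|\varphi^*(z)|^2\le\ell(z).$$
By the maximum principle, $|\varphi/\varphi^*|\le1$ in the disc, so $1-|z|\le|\Pi/\varphi^*|\le2$. Hence the harmonic function $u=\log|\Pi|^2$ satisfies $|u(z)|\le3\ell(z)+w(|z|)$ in the open disc.

At the center of a disc of radius $R$, a harmonic function satisfies $|\nabla u|\le(2/R)\sup|u|$. Taking $R=(1-r)/2$, we get $|\nabla u|\le\Delta(r)$ on $|z|=r$. Direct differentiation gives
$$r\,\partial_r\log|re^{i\theta}-e^{i\lambda}|^2=1-P_r(\theta-\lambda).$$
Summing over the nodes,
$$\sum_jP_r(\theta-\lambda_j)=N-r\,\partial_ru(re^{i\theta})\le N+\Delta(r)\qquad\text{for all }\theta. \tag{B.4}$$

Now let $g(\lambda)=\sum_{|k|<N}r^{|k|}\rho(k)e^{ik\lambda}$ and $q=P_r*g$. Both are real. Put
$$A=\int g^2d\sigma=\sum_{|k|<N}r^{2|k|}\rho(k)^2.$$
The quadrature formula gives $\sum_jp_jq(\lambda_j)=A$. Since $q^2\le P_r*g^2$, (B.4) gives $\sum_jq(\lambda_j)^2\le(N+\Delta(r))A$. By the Cauchy–Schwarz inequality, $A^2\le(N+\Delta(r))A\sum_jp_j^2$. $\square$

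**Lemma B.3.** *For every $Y\in\mathcal G$ of unit variance and every $x>0$,*
$$\mathbb EJ_N^2\le25\Lambda F,\qquad\mathbb P(J_N\le x\Lambda)\le2\sqrt x.$$

*Proof.* Let $v_\lambda=N^{-1/2}(e^{it\lambda})_{t=1}^N$ and $d(\lambda)=N^{-1/2}\sum_tY(t)e^{it\lambda}$. Then
$$\mathbb E|d(\lambda)|^2=v_\lambda^*\Gamma v_\lambda=(\mathcal K_N*\mu)(\lambda).$$

The trigonometric polynomial $d^4$ has at most $4N$ frequencies, so $J_N^4\le4N\int|d|^8d\sigma$. The variable $|d(\lambda)|^2$ is a nonnegative combination of two squared standard normal variables. By convexity and then the spectral theorem,
$$\mathbb E|d(\lambda)|^8\le105\,(v_\lambda^*\Gamma v_\lambda)^4\le105\,v_\lambda^*\Gamma^4v_\lambda.$$
Integrating gives $\mathbb EJ_N^4\le420\operatorname{tr}\Gamma^4\le420\Lambda^2F^2$. This implies the first claim.

For the second, let $(a_t)$ be a unit eigenvector of $\Gamma$ for the eigenvalue $\Lambda$, and put $g=|\sum_ta_te^{it\lambda}|^2$. Then $\int g\,d\sigma=1$ and $g=\mathcal V_N*g\le3\mathcal K_N*g$. Therefore
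$$\Lambda=\int g\,d\mu\le3\max_\lambda(\mathcal K_N*\mu)(\lambda).$$
At a maximizing frequency, the real or the imaginary part of $d$ has variance at least $\Lambda/6$. With $\xi$ standard normal, it follows that $\mathbb P(J_N\le x\Lambda)\le\mathbb P(\xi^2\le6x)\le2\sqrt x$. $\square$

**Lemma B.4.** *Let $Y\in\mathcal G$ have unit variance, let $1\le B\le N/4$, and put $\kappa=80(N/B)\Lambda F$. Then*
$$\mathbb ET=F_M^2+\frac{M^2}B\sum_{b=B+1}^{2B}\rho(b)^2+X,\quad\text{where }|X|\le\sqrt{N/B}\,\Lambda F,$$
*and $\operatorname{Var}T\le\kappa(\mathbb ET+\kappa)$.*

*Proof.* The Gaussian fourth moment formula gives the expression for $\mathbb ET$, with
$$X=\frac1B\sum_{b=B+1}^{2B}\sum_{s,t=1}^M\rho(s+b-t)\rho(s-b-t).$$
Substitute $u=s+b$, and let $\mathcal B_u=\{b:\ B<b\le2B,\ 1\le u-b\le M\}$. Then
$$X=\frac1B\sum_{u=1}^N\sum_{t=1}^M\rho(u-t)G_{ut},\qquad G_{ut}=\sum_{b\in\mathcal B_u}\rho(u-2b-t).$$
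The indices $t$ and $u-2b$ lie in $[1-2B,M]$, which contains exactly $N$ integers. So, for fixed $u$, the vector $(G_{ut})_t$ is part of the image under $\Gamma$ of a zero–one vector with at most $B$ ones. Thus $\sum_tG_{ut}^2\le\Lambda^2B$. The Cauchy–Schwarz inequality now gives $|X|\le B^{-1}F\sqrt{NB}\,\Lambda$.

For the variance, note that
$$\frac{\partial T}{\partial Y(u)}=\frac2B\sum_bS_b\Big(Y(u+b)1_{\{u\le M\}}+Y(u-b)1_{\{1\le u-b\le M\}}\Big).$$
Up to reflection and restriction, the two sums are convolutions of $(S_b)$ with $(Y(t))_{t=1}^N$ and with $(Y(t))_{t=1}^M$. Since $\sum_bS_b^2=BT$, Parseval's identity gives
$$|\nabla T|^2\le\frac4{B^2}\,BT\,\Big(\sqrt{NJ_N}+\sqrt{MJ_M}\Big)^2\le8\,\frac NB\,T\,(J_N+J_M).$$
By Lemma B.3 and (B.2), $\|J_N+J_M\|_2\le10F$. Theorem A.2(a) then yields $\operatorname{Var}T\le\kappa\|T\|_2$. Hence $\|T\|_2^2\le(\mathbb ET)^2+\kappa\|T\|_2$, which implies $\|T\|_2\le\mathbb ET+\kappa$. $\square$

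**Proof of Proposition 3.1.** If the first $N$ observations agree in law, (2.1) gives $\Psi_\infty(\widetilde Y_N)\le\Psi_N(\widetilde Y_N)=\Psi_N(Y)$. So only lower bounds are needed.

*Case $\alpha<3/2$.* By (A1), $f\in L^2$ and $N\Psi_N\to\sum_k\psi(\rho(k))$. This limit is positive by (2.2).

Fix $\eta>0$. We first find a nonzero even trigonometric polynomial $h$ with $0\le h\le f$ and $\|f-h\|_2<\eta$. By (A2), for $R>0$ the function $g_R=\min\{f/(1-\cos\lambda),R\}$ extends to a continuous, even, strictly positive function on $\mathbb T$. It is therefore a uniform limit of even trigonometric polynomials $q$ with $0\le q\le g_R$. Since $(1-\cos\lambda)g_R\to f$ in $L^2$ as $R\to\infty$, a polynomial of the form $h=(1-\cos\lambda)q$ will do.

Let $h$ have degree $m$ and Fourier coefficients $h_k$, so that $|h_k|\le1$. For $N>m$, put $L=N+m$ and
$$\nu=\frac1L\sum_{j=0}^{L-1}h(2\pi j/L)\,\delta_{2\pi j/L},\qquad\widetilde\mu=\nu+(f-h)\,d\sigma.$$
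The $k$-th Fourier coefficient of $\nu$ is $\sum_lh_{k+lL}$, which equals $h_k$ for $|k|<N$. Thus $\widetilde\mu$ is a symmetric probability measure whose coefficients equal $\rho(k)$ for $|k|<N$. Let $\widetilde Y_N$ be the corresponding Gaussian sequence of unit variance.

Since $\widetilde\mu\ge\nu$, we obtain from (2.1) and Fourier inversion on the cyclic group of order $L$ that
$$\Psi_\infty(\widetilde Y_N)\ge\sum_jc_j\,\nu^{*j}(\{0\})=\frac1{N+m}\sum_{|k|\le m}\psi(h_k).$$
By (B.3) and Parseval's identity, the last sum differs from $\sum_k\psi(\rho(k))$ by at most $C\eta\|f\|_2$. Letting $\eta=\eta_N\to0$ slowly enough that $m=o(N)$ proves the claim.

*Case $\alpha=3/2$.* Let $\widetilde Y_N$ have spectral measure $\sum_jp_j\delta_{\lambda_j}$, as in Theorem A.1. By (A2), $f$ is bounded below, so $w$ is bounded. Take $r=1-N^{-1}\log^2N$ and $n=\lfloor N/\log^3N\rfloor$. Then $\Delta(r)=O(N/\log N)$ and $r^{2n}\to1$. By (2.1) and Lemmas B.1 and B.2,
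$$\Psi_\infty(\widetilde Y_N)\ge c_2\sum_jp_j^2\ge\frac{c_2\,r^{2n}Q(n)}{N+\Delta(r)}\sim\frac{c_2F^2}{N^2}.$$
On the other hand, $|\psi(x)-c_2x^2|\le\psi(1)|x|^3$ and $\sum_k|\rho(k)|^3<\infty$. Therefore $\Psi_N=c_2F^2/N^2+O(1/N)\sim c_2F^2/N^2$.

*Case $\alpha>3/2$.* Use the same quadrature, numbered so that $\lambda_1=0$. Let $a$ be the polynomial of degree $N-1$ with $a(1)=1$ that vanishes at the other nodes. The quadrature formula and Lemma B.1(c) give $p_1=\int|a|^2d\mu\ge c_*N^{\alpha-2}$. By (2.1), (2.2) and Lemma B.1(a), $\Psi_\infty(\widetilde Y_N)\ge c_2p_1^2\ge c\Psi_N$. $\square$

**Remark B.1.** For $\mathrm{EB}$, the ratio in Proposition 3.1 tends to $1$ whenever $\sum_k\rho(k)^2<\infty$ and $\log f\in L^1$, without (A1) or (A2). To see this, apply Lemma B.2 with $r$ fixed, let $N\to\infty$, and then let $r\to1$.

**Proof of Proposition 3.2.** (i) We distinguish two cases.

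First suppose $\Lambda>\varepsilon^{10}F$. By Lemma B.3 and Markov's inequality, with probability at least $1-3\varepsilon$ we have $J_N\ge\varepsilon^2\Lambda\ge\varepsilon^{12}F$ and $\widehat\gamma(0)\le1/\varepsilon$. Then $U^{(2)}\ge\psi(1)F^2/N^2\ge\Psi_\infty$.

Now suppose $\Lambda\le\varepsilon^{10}F$. Write $\|\cdot\|$ for the Euclidean norm over the lags $|k|\le B$. We claim that, with probability at least $1-C\varepsilon$,
$$\Big|\frac T{\mathbb ET}-1\Big|\le\varepsilon^2,\qquad|\widehat\gamma(0)-1|\le\varepsilon^2,\qquad\|\widehat\gamma-\rho\|\le\frac{\varepsilon^2F}{\sqrt N}. \tag{B.5}$$
Each inequality follows from a second moment bound.

- Since $N/B\le2\varepsilon^{-5}$, we have $|X|\le\kappa\le160\varepsilon^5F^2$. For small $\varepsilon$, Lemma B.4 and (B.2) give $\mathbb ET\ge(1-C\varepsilon^5)F_M^2$ and $\operatorname{Var}T\le C\varepsilon^5(\mathbb ET)^2$.
- By (B.2), $F\le\varepsilon^{10}N$. So $\operatorname{Var}\widehat\gamma(0)=2F^2/N^2\le2\varepsilon^{20}$.
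- We have $\mathbb E\widehat\gamma(k)=(1-|k|/N)\rho(k)$. The fourth moment formula and the Cauchy–Schwarz inequality give $\operatorname{Var}\widehat\gamma(k)\le2F^2/N^2$. By (B.1), $\|\rho\|^2\le2F^2/N$. Hence $\mathbb E\|\widehat\gamma-\rho\|^2\le8\varepsilon^5F^2/N$.

On the event (B.5), $\|\widehat\rho-\rho\|\le C\varepsilon^2F/\sqrt N$. By (B.3), replacing $\widehat\rho$ with $\rho$ changes the sum in (3.2) by at most
$$CN\|\widehat\rho-\rho\|\,(\|\widehat\rho\|+\|\rho\|)\le C\varepsilon^2F^2.$$
Since $F^2\le C\,\mathbb ET$, on this event
$$M^2U^{(1)}=\big(1+\varepsilon+O(\varepsilon^2)\big)\psi(1)\,\mathbb ET-\sum_{|k|\le B}(M-|k|)\chi(\rho(k)). \tag{B.6}$$
By the definition of $\chi$,
$$M^2\Psi_M=\psi(1)F_M^2-\sum_{|k|<M}(M-|k|)\chi(\rho(k)). \tag{B.7}$$
For small $\varepsilon$, the first term in (B.6) is at least $\psi(1)F_M^2$. Since $\chi\ge0$, we conclude that $U^{(1)}\ge\Psi_M\ge\Psi_\infty$.

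(ii) Every fixed power of $1/\varepsilon$ is now $o(\sqrt{\log N})$. By Lemma B.1(b), $\Lambda\le\varepsilon^{10}F$ for large $N$. So (B.5) and (B.6) hold with probability tending to one.

By (A1) and Lemma B.1(a),
$$\frac{M^2}B\sum_{b=B+1}^{2B}\rho(b)^2\le C\varepsilon^{-20}N^{2\alpha-2}\le\frac{C\varepsilon^{-20}F^2}{\log N}=o(F^2).$$
Thus $\mathbb ET=F_M^2+o(F^2)$. By Lemma B.1(b), the sums in (B.6) and (B.7) differ by at most $CN(Q(N)-Q(B))=o(F^2)$. Since $M\sim N$, the same lemma gives
$$|N^2\Psi_N-M^2\Psi_M|\le\psi(1)(F^2-F_M^2)=o(F^2).$$
Hence $M^2U^{(1)}=N^2\Psi_N+o_{\mathbb P}(F^2)$. By (2.2), $U^{(1)}/\Psi_N\to1$ in probability.

Finally, Lemmas B.1(b) and B.3 give $\varepsilon^{-26}\mathbb EJ_N^2=o(F^2)$. So $U^{(2)}/\Psi_N\to0$ in probability. $\square$

**Proof of Proposition 3.3.** Take $B=\lfloor N/4\rfloor$, so that $N/B\le8$, and put $W=\max\{T,J_N^2\}$. By (B.1), $\sum_{B<b\le2B}\rho(b)^2\le F^2/N$. Lemmas B.3 and B.4 therefore give $\mathbb EW\le CF^2$.

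We claim that, with an absolute constant $C_0$,
$$\mathbb P(W\le xF^2)\le C_0x^{1/4},\qquad x>0. \tag{B.8}$$
If $\Lambda\le F/24$, then $\mathbb ET\ge F^2/4-|X|\ge F^2/8$, and Theorem A.2(b) applies to $T$. If $\Lambda>F/24$, then Lemma B.3 gives $\mathbb P(J_N^2\le xF^2)\le10x^{1/4}$. This proves (B.8).

Define
$$Z=\Big(\frac{2C_0}\beta\Big)^4\frac W{N^2\,\widehat\gamma(0)^2},\qquad U'_N=\begin{cases}4\psi(1)Z,&Z\le\beta^3/16,\\ \psi(1),&Z>\beta^3/16.\end{cases}$$
By (B.8), $Z\ge F^2/(N^2\widehat\gamma(0)^2)$ with probability at least $1-\beta/2$. There are again two cases.

- If $F^2/N^2\le\beta/4$, Chebyshev's inequality gives $\widehat\gamma(0)\le2$ with probability at least $1-\beta/2$. When both events occur, $4Z\ge F^2/N^2$.
- If $F^2/N^2>\beta/4$, Markov's inequality gives $\widehat\gamma(0)\le2/\beta$ with probability at least $1-\beta/2$. When both events occur, $Z>\beta^3/16$.

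Since $\Psi_\infty\le\psi(1)F^2/N^2\le\psi(1)$, in either case $U'_N\ge\Psi_\infty$ with probability at least $1-\beta$.

If $Y$ is ergodic, then $F/N\to0$, so $\widehat\gamma(0)\to1$ and $Z\to0$ in probability. The stated estimate now follows from $\mathbb EW\le CF^2$, Markov's inequality and (2.2). $\square$

**Proof of Theorem 3.1.** A $\beta$-bound has the same law under $Y$ as under the process $\widetilde Y_N$ of Proposition 3.1. Under the latter, it is at least $\Psi_\infty(\widetilde Y_N)$ with probability $1-\beta$ or more. This proves (i.1). Statements (i.2) and (ii.2) follow from Propositions 3.2 and 3.3.

To prove (ii.1), put $p=c_*N^{\alpha-2}$ and let $\mathbf 1\in\mathbb R^N$ be the vector of ones. Lemma B.1(c) says that $p\,\mathbf 1^\top\Gamma^{-1}\mathbf 1\le1$. For $\tau>0$, define
$$Y'(k)=Y(k)+\sqrt{\tau p}\,\xi,$$
where $\xi$ is an independent standard normal variable. The normalized spectral measure of $Y'$ has an atom of mass $\tau p/(1+\tau p)$ at the origin. Once $N$ is so large that $\tau p\le1$, it follows from (2.1), (2.2) and Lemma B.1(a) that
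$$\Psi_\infty(Y')\ge c_2\tau^2p^2/4\ge c\,\tau^2\,\Psi_N(Y). \tag{B.9}$$

The covariance matrix $\Gamma'=\Gamma+\tau p\,\mathbf 1\mathbf 1^\top$ satisfies $(\Gamma')^{-1}\preceq\Gamma^{-1}$ and $\det\Gamma'\le(1+\tau)\det\Gamma$. Comparing the two Gaussian densities pointwise gives
$$\mathbb P_{Y'}(A)\ge(1+\tau)^{-1/2}\,\mathbb P_Y(A) \tag{B.10}$$
for every event $A$ determined by the $N$ observations.

Take $\tau=(2\beta)^{-2}-1\ge\frac3{16}\beta^{-2}$ and $A=\{U<\Psi_\infty(Y')\}$. Then $\mathbb P_{Y'}(A)\le\beta$, so $\mathbb P_Y(A)\le1/2$. Together with (B.9), this proves (ii.1). $\square$

**Proof of Corollary 3.1.** (i) If $K<1$, then $\widetilde Y_N$ belongs to the alternative for large $N$. The two error probabilities then sum to at least $1$. If $K>1$, reject when $\widehat U_N\ge K\Psi_N(Y)$. Both errors tend to zero by Theorem 3.1(i.2).

(ii) By (B.9), $Y'$ belongs to the alternative for $\tau=C\sqrt K$ and large $N$. By (B.10), the total error of any test is then at least $(1+\tau)^{-1/2}\ge cK^{-1/4}$.

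For the upper bound, reject when $U'_N\ge K\Psi_N(Y)$. By Proposition 3.3, the total error is asymptotically at most $\beta+C\beta^{-4}/K$. Take $\beta=K^{-1/5}/2$. $\square$
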